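# Worst-Case Optimal Rates for Two-Stage Greedy Active Learning in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy active learning chooses each sample point to minimize the variance after that one step. We bound the error of the two-stage greedy scheme of Sugiyama and Ogawa (2000) in every linear model of finite dimension $\mu$. We assume that the target lies in the model, the noise covariance is known, and the error is averaged over the domain where samples may be taken. For white noise of variance $\sigma^2$, the generalization error after any $m\ge\mu$ samples is at most $7\sigma^2\mu/(m-\mu+7)$. For arbitrarily correlated noise of mean power $\sigma^2$, it exceeds the error of least squares on the whole domain by at most $300\sigma^2\mu/(m-\mu+20)$. In the worst case over models and noise, no learner improves this excess by more than a constant factor. For white noise, we prove the corresponding optimality when $m-\mu\ge\sqrt\mu$. A modified second stage also controls the error for targets outside the model.

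**Keywords:** Active learning, greedy algorithm, projection learning, correlated noise, minimax rate.

## 1 Introduction

A learner who chooses its own inputs can proceed in two ways. It can fix the number of samples and optimize all their locations together, or it can add one sample at a time and optimize only the next. The second, *greedy*, way is cheap and can be stopped at any moment. It has long been standard in experimental design and active learning (Fedorov, 1972; MacKay, 1992; Cohn, 1996).

Sugiyama and Ogawa (2000) asked for a greedy method that generalizes optimally with finitely many samples. Their scheme, following Vijayakumar, Sugiyama, and Ogawa (1998), removes the bias with the first $\mu$ samples and then reduces the variance. They computed the effect of one step for any noise covariance. For trigonometric polynomials with a rectangular frequency set and white noise, they found a greedy sequence that is globally optimal at multiples of $\mu$. They gave no bound on the final error in other models.

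Later work suggests that greedy variance reduction is unreliable. Approximate submodularity bounds the variance removed, rather than the variance left (Bian et al., 2017; Chamon & Ribeiro, 2017). The A-optimality guarantees of Madan et al. (2019) concern modified algorithms and budgets that are large compared with $\mu$. Mussmann (2026) showed that the worst approximation ratio of the Bayesian greedy rule grows linearly with the largest prior leverage score, which is infinite without a prior. Kozyrev and Osinsky (2026) gave matrices on which forward greedy selection fails badly. Greedy rules are also used with correlated noise (Liu et al., 2016; Pázman, Hainy, & Müller, 2022), where we know of no rate that holds uniformly over models.

Good designs do exist. Volume sampling and backward elimination attain the order $\sigma^2\mu/(m-\mu+1)$ for white noise (Avron & Boutsidis, 2013; Nikolov, Singh, & Tantipongpipat, 2022). Guruswami and Sinop (2012) obtained the analogous rate for column selection.

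The closest earlier result is due to Osinsky (2023). His pivoting rule is the first stage of the scheme, for noise that is white or orthogonal to the model, and he proved that it matches the volume sampling bound at $m=\mu$. Kozyrev and Osinsky (2026) also describe its continuation beyond $\mu$ points. From Osinsky's bound, the standard one-step estimate needs of order $\mu\log\mu$ further samples to certify an error $O(\sigma^2)$. At $m=2\mu$ it gives only $O(\sigma^2\mu)$.

In this paper, we prove that the unmodified scheme attains the order $\sigma^2\mu/(m-\mu+1)$ at every $m\ge\mu$. For correlated noise, this rate bounds the excess over least squares on the whole domain. No coherence, smoothness or conditioning is assumed. The essential hypothesis is that the error is averaged over the sampling domain. The new step is to use the whole history of the first stage: it confines a large variance to a few directions, where the second stage removes it quickly.

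Sections 2 and 3 set up the problem and recall the scheme. Section 4 states the main theorems, and Section 5 treats targets outside the model. Section 6 gives lower bounds, and Section 7 gives examples. The proofs are collected in the Appendix.

## 2 Formulation of the learning problem

Let $(\mathcal D,\rho)$ be a probability space. Let $H$ be a $\mu$-dimensional space of real or complex functions on $\mathcal D$, on which the inner product of $L^2(\rho)$ is finite and nondegenerate. Each $x\in\mathcal D$ has a *sampling function* $\psi_x\in H$, and

$$f(x)=\langle f,\psi_x\rangle\quad(f\in H),\qquad \int\psi_x\psi_x^*\,d\rho(x)=I. \tag{1}$$

Here $\psi\psi^*$ is the operator $f\mapsto\langle f,\psi\rangle\psi$.

The target $f$ belongs to $H$ unless we say otherwise. Any point of $\mathcal D$ may be sampled, repeatedly if desired. The $j$-th observation is

$$y_j=f(x_j)+n_j,\qquad n_j=\zeta(x_j)+s(x_j)\varepsilon_j. \tag{2}$$

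The random function $\zeta$ is jointly measurable, with zero mean and finite variance at each point. The variables $\varepsilon_j$ have zero mean and unit variance, and are uncorrelated with each other and with $\zeta$. The covariance of $\zeta$ and the measurable function $s\ge0$ are known. We assume that the *mean noise power*

$$\sigma^2=\int\bigl(E|\zeta(x)|^2+s(x)^2\bigr)\,d\rho(x) \tag{3}$$

is positive and finite. The noise is *white* if $\zeta=0$ and $s\equiv\sigma$.

Put $A_mf=(f(x_1),\dots,f(x_m))^\top$ and $V_m=A_m^*A_m$. Let $P_m$ be the orthogonal projection onto the span of $\psi_{x_1},\dots,\psi_{x_m}$. The vectors of observations and noise values are $y^{(m)}$ and $n^{(m)}$.

## 3 Learning process

### 3.1 Projection learning

**Definition 1 (Projection learning)** *(Ogawa, 1987) The learning result is $f_m=X_my^{(m)}$, where the linear operator $X_m$ minimizes $E\|X_mn^{(m)}\|^2$ subject to $X_mA_m=P_m$.*

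Write $u_m=X_mn^{(m)}$ and $v_m=E\|u_m\|^2$, with $u_0=0$ and $P_0=0$. The generalization error is

$$E\|f_m-f\|^2=\|f-P_mf\|^2+v_m. \tag{4}$$

When $P_m=I$, the design has *full rank*. Then $f_m$ is the best linear unbiased estimator and its error is $v_m$. Let $v_m^{\rm opt}$ be the infimum of $v_m$ over all full-rank designs with $m$ points.

### 3.2 Two-stage sampling scheme

The scheme of Sugiyama and Ogawa (2000) is the following.

- **Stage 1** ($m<\mu$): choose $x_{m+1}$ to minimize $v_{m+1}$ among the points with $(I-P_m)\psi_x\ne0$.
- **Stage 2** ($m\ge\mu$): choose $x_{m+1}$ to minimize $v_{m+1}$.

Most of our results do not need exact minimization. For a candidate $x$, define

$$z_m(x)=\zeta(x)+s(x)\varepsilon_{m+1}-u_m(x),\quad d_m(x)=E|z_m(x)|^2,\quad h_m(x)=E\bigl[\overline{z_m(x)}\,u_m\bigr]. \tag{5}$$

Their averages are

$$D_m=\int d_m\,d\rho,\qquad G_m=\frac1{D_m}\int\|h_m(x)\|^2\,d\rho(x), \tag{6}$$

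with $G_m=0$ if $D_m=0$.

**Definition 2 (Admissible sequence)** *A sequence of sample points is admissible if $\psi_{x_1},\dots,\psi_{x_\mu}$ are linearly independent and*

$$v_{m+1}\le v_m+\frac{D_m}{\mu-m}\quad(m<\mu),\qquad v_{m+1}\le v_m-G_m\quad(m\ge\mu). \tag{7}$$

**Lemma 1** *At each step, some point satisfies the requirement of Definition 2. Hence every run of the scheme is admissible, however ties are broken.*

For white noise, the thresholds in Eq.(7) are explicit:

$$D_m=\sigma^2+v_m,\qquad G_m=\frac{\sigma^4\operatorname{tr}(V_m^{-2})}{\sigma^2+v_m}\quad(m\ge\mu\text{ for }G_m). \tag{8}$$

A multi-point search may therefore stop at the first candidate that passes Eq.(7). A search with a fixed number of random candidates need not pass it, and is not covered here.

## 4 Learning curve of the two-stage scheme

We compare the scheme with estimators that use the whole domain. For a measurable $w:\mathcal D\to H$ with $\|w\|^2=\int\|w(x)\|^2d\rho<\infty$, put

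$$B_wg=\int g(x)w(x)\,d\rho\quad(g\in H),\qquad \nu_w=\int\zeta(x)w(x)\,d\rho,\qquad J[w]=E\|\nu_w\|^2. \tag{9}$$

Call $w$ *unbiased* if $B_w=I$. Then $J[w]$ is the error of the estimator $\int(f+\zeta)w\,d\rho$, which sees every point and is free of the noise $\varepsilon_j$.

**Theorem 1** *In the setting of Section 2, every admissible sequence satisfies*

$$v_m\le J[w]+\frac{300\,\sigma^2\|w\|^2}{m-\mu+20} \tag{10}$$

*for every $m\ge\mu$ and every unbiased $w$.*

The scheme knows neither $w$ nor the final sample size. The choice $w(x)=\psi_x$ is least squares on the whole domain. It has $\|w\|^2=\mu$ and $\nu_w=P_H\zeta$, where $P_H$ is the orthogonal projection of $L^2(\rho)$ onto $H$.

**Corollary 1** *Every admissible sequence satisfies, for $m\ge\mu$,*

$$v_m\le E\|P_H\zeta\|^2+\frac{300\,\sigma^2\mu}{m-\mu+20}. \tag{11}$$

Other choices of $w$ exploit the correlation of the noise, and the scheme competes with these too.

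**Corollary 2** *Suppose that $\mathcal D$ is a compact metric space, $\rho$ is a Borel measure of full support, the functions in $H$ are continuous, and $\zeta$ is mean-square continuous. Then $v_m\to\inf_M v_M^{\rm opt}$ for every admissible sequence.*

For white noise, the constants are smaller and the result extends to the Bayesian rule with an isotropic prior.

**Theorem 2** *Suppose that the noise is white.*

*(a) Every admissible sequence satisfies, for $m\ge\mu$,*

$$v_m\le\frac{7\sigma^2\mu}{m-\mu+7}. \tag{12}$$

*(b) Let $\xi$ be a probability measure on $\mathcal D$ for which $M=\int\psi_x\psi_x^*\,d\xi$ is finite and invertible, and put $\beta=7\mu\|M\|$. For an admissible sequence whose Stage 2 points are exact minimizers,*

$$v_{\mu+k}\le\frac{\sigma^2\operatorname{tr}(M^{-1})}{k-\beta\log(1+k/\beta)}\qquad(k\ge1). \tag{13}$$

*If $\xi=\rho$, admissibility alone suffices.*

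*(c) Fix $\tau>0$, and let $T_m=\operatorname{tr}(\tau^{-2}I+\sigma^{-2}V_m)^{-1}$. If $x_{m+1}$ minimizes $T_{m+1}$ for every $m\ge0$, then $T_m$ obeys the bound in Eq.(12) for all $m\ge\mu$.*

If $\xi$ minimizes $\operatorname{tr}(M^{-1})$, then $v_m^{\rm opt}\ge\sigma^2\operatorname{tr}(M^{-1})/m$. Part (b) thus gives $v_m/v_m^{\rm opt}\to1$ at an explicit rate. In part (c), $T_m$ is the Gaussian Bayes risk for the prior covariance $\tau^2I$, and the bound does not depend on $\tau$.

## 5 Targets outside the model

Sugiyama and Ogawa (2000) assumed a correct model and left robustness to future work. A random model error with known covariance can be included in $\zeta$. An unknown model error requires a lower bound on the smallest eigenvalue of $V_m$.

Keep an admissible Stage 1 for white noise, and put $\ell_\mu=0$. For $m\ge\mu$, define

$$\Phi_m=\operatorname{tr}(V_m-\ell_mI)^{-1},\qquad \ell_{m+1}=\ell_m+\frac1{15(1+\Phi_m)}, \tag{14}$$

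and choose $x_{m+1}$ to minimize $\Phi_{m+1}$. Any point satisfying Eq.(26) below will also do, and such a point always exists.

**Theorem 3** *This rule is well defined, and for every $m\ge\mu$,*

$$\lambda_{\min}(V_m)\ge\frac{(m-\mu+1)^2}{900\,m},\qquad \operatorname{tr}(V_m^{-1})\le\frac{30\mu}{m-\mu+30}. \tag{15}$$

*Let $f$ be any measurable function with $\delta=\inf_{g\in H}\sup_x|f(x)-g(x)|<\infty$. Under white noise, the least squares estimator satisfies*

$$E\|f_m-f\|^2\le\Bigl(1+\frac{30m}{m-\mu+1}\Bigr)^2\delta^2+\frac{30\sigma^2\mu}{m-\mu+30}. \tag{16}$$

The shifted trace is the lower barrier of Batson, Spielman, and Srivastava (2012). Chkifa and Dolbeault (2024) used that barrier to obtain bias bounds of this order for a prescribed $m$. In Theorem 3, one unweighted sequence serves all $m$, and it depends on neither $\delta$ nor $\sigma$.

## 6 Lower bounds

In this section, a learner may choose points adaptively and at random, and may use any estimator $\hat f$. Its *risk* is $\sup_{f\in H}E\|\hat f-f\|^2$.

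**Theorem 4** *(a) For every $m\ge\mu\ge1$, there is a problem with a finite domain, Gaussian noise of mean power $\sigma^2$, and $P_H\zeta=0$, on which every learner with $m$ samples has risk at least*

$$\frac{\sigma^2\mu}{8(m-\mu+1)}. \tag{17}$$

*(b) There is an absolute constant $c>0$ with the following property. For every $\mu$, there is a model on a finite domain such that, under white Gaussian noise and for every $m\ge\mu$, every learner with $m$ samples has risk at least*

$$\frac{c\,\sigma^2\mu}{m-\mu+\sqrt\mu}. \tag{18}$$

Thus the excess term in Eq.(11) has the optimal worst-case order at every $m\ge\mu$. Eq.(12) has the optimal worst-case order when $m-\mu\ge\sqrt\mu$. Part (b) also shows that, in some models, no design avoids a variance peak of order $\sigma^2\sqrt\mu$ at $m=\mu$.

## 7 Examples

### 7.1 Trigonometric polynomials with any frequency set

Let $H$ be spanned by any $\mu$ characters of a torus, with $\rho$ uniform and white noise. Since $\|\psi_x\|^2=\mu$, every design has $\operatorname{tr}V_m=m\mu$, so $v_m^{\rm opt}\ge\sigma^2\mu/m$. For $m\ge2\mu$, Theorem 2 gives

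$$\frac{v_m}{v_m^{\rm opt}}\le14,\qquad \frac{v_m}{v_m^{\rm opt}}\le1+O\Bigl(\frac\mu m\log\frac m\mu\Bigr),$$

with an absolute implied constant. The same holds whenever $\|\psi_x\|$ is constant, for example for polynomials of bounded degree on a sphere.

### 7.2 Selection from a pool

Let $U$ be a $\mu\times N$ matrix with orthonormal rows. Give its columns the uniform measure, and let $\psi_x$ be $\sqrt N$ times column $x$. Take $s=0$ and independent $\zeta(x)$ of unit variance.

A repeated sample then gains nothing, so the scheme can select a set $S$ of $m$ distinct columns for $\mu\le m\le N$. Here $v_m=\|U_S^\dagger\|_F^2/N$ and $E\|P_H\zeta\|^2=\mu/N$. By Corollary 1, forward greedy selection satisfies

$$\|U_S^\dagger\|_F^2\le\mu+\frac{300N\mu}{m-\mu+20}.$$

### 7.3 Random functions

Let $g$ be a zero-mean random function, as regular as $\zeta$, with summable covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that it is observed with white noise of variance $s^2$. Let $H$ be spanned by $\mu$ leading eigenfunctions, and put $\zeta=g-P_Hg$ and $t=\sum_{j>\mu}\lambda_j$. Corollary 1 gives

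$$E\|f_m-g\|^2\le t+\frac{300(t+s^2)\mu}{m-\mu+20}.$$

The leading eigenvalues do not appear in this bound.

## 8 Conclusion

When the error is averaged over the sampling domain and the noise covariance is known, the two-stage greedy scheme has a learning curve that is uniform over all finite-dimensional linear models. In the worst case over models and noise, planning, adaptivity and nonlinear estimation improve its excess error by at most a constant factor. This is a worst-case statement, and we do not claim a constant ratio to $v_m^{\rm opt}$ in each individual model. For white noise with $m-\mu\ll\sqrt\mu$, our upper and lower bounds differ, and we have not determined the optimal order there.

## Appendix

By scaling, we take $\sigma=1$ throughout. We use the following fact several times. If $a$, $a'$ and $K$ are positive, then

$$a'\le a-a^2/K\quad\text{implies}\quad 1/a'\ge1/a+1/K. \tag{19}$$

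### A Proof of Lemma 1

Let $m<\mu$ and $\tilde\psi_x=(I-P_m)\psi_x$. In Stage 1, $A_m$ is surjective, so $X_m=A_m^\dagger$. Thus $u_m$ is the unique function in the range of $P_m$ that takes the values $n_j$ at the points $x_j$. If $\tilde\psi_x\ne0$, sampling at $x$ gives

$$u_{m+1}=u_m+\frac{z_m(x)}{\|\tilde\psi_x\|^2}\tilde\psi_x,\qquad v_{m+1}=v_m+\frac{d_m(x)}{\|\tilde\psi_x\|^2}.$$

By Eq.(1), $\int\|\tilde\psi_x\|^2d\rho=\mu-m$. If $d_m(x)>D_m\|\tilde\psi_x\|^2/(\mu-m)$ held whenever $\tilde\psi_x\neq0$, integration would give $D_m>D_m$. So some point satisfies Eq.(7).

Let $m\ge\mu$. Further data cannot increase the variance, so we may assume $G_m>0$. If $x$ is sampled, then $z_m(x)=y_{m+1}-f_m(x)$ is linear in the data and free of $f$. When $d_m(x)>0$, the estimator $f_m-z_m(x)h_m(x)/d_m(x)$ is therefore linear and unbiased. Computing its variance gives

$$v_{m+1}\le v_m-\|h_m(x)\|^2/d_m(x). \tag{20}$$

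Also $h_m(x)=0$ wherever $d_m(x)=0$. If $\|h_m(x)\|^2<G_md_m(x)$ held wherever $d_m(x)>0$, integration would contradict Eq.(6). ■

### B Proof of Theorem 1 and Corollary 2

The first lemma bounds every intermediate variance of Stage 1. Its white-noise case is the argument of Osinsky (2023).

**Lemma 2** *For an admissible sequence and $0\le j\le\mu$,*

$$v_j\le\frac{e^2(\mu+1)}{\mu-j+1}. \tag{21}$$

*For white noise,*

$$1+v_j\le\frac{\mu+1}{\mu-j+1}. \tag{22}$$

*Proof.* For white noise, Eqs.(7) and (8) give $1+v_{j+1}\le(1+v_j)(1+1/(\mu-j))$. The product telescopes to Eq.(22).

In general, the triangle inequality gives $D_j\le q(v_j)$, where $q(t)=(1+\sqrt t)^2$. Put

$$F(v)=\int_0^v\frac{dt}{q(t)}=\log q(v)-\frac{2\sqrt v}{1+\sqrt v}.$$

Since $q(t)-t$ is increasing, $q(v_j+t)\ge q(v_j)+t$ for $t\ge0$. By Eq.(7),

$$F(v_{j+1})-F(v_j)\le\int_0^{q(v_j)/(\mu-j)}\frac{dt}{q(v_j)+t}=\log\frac{\mu-j+1}{\mu-j}.$$

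Summing gives $\log q(v_j)-2\le\log\frac{\mu+1}{\mu-j+1}$. As $v_j\le q(v_j)$, Eq.(21) follows. ■

The second lemma shows that these bounds remain in force at all later times.

**Lemma 3** *Whatever points follow Stage 1, $E\|P_ju_m\|^2\le v_j$ for $j\le\mu\le m$.*

*Proof.* The estimator $f_j+(I-P_j)f_m$ is linear and unbiased. Since $u_j$ lies in the range of $P_j$, its variance is $v_j+E\|(I-P_j)u_m\|^2$. By Definition 1, this is at least $v_m=E\|P_ju_m\|^2+E\|(I-P_j)u_m\|^2$. ■

The third lemma adapts the usual duality step of greedy approximation (Barron et al., 2008).

**Lemma 4** *For $m\ge\mu$ and any $w$ with $\|w\|<\infty$, unbiased or not,*

$$\bigl|E\langle u_m,\nu_w-B_wu_m\rangle\bigr|^2\le\|w\|^2(1+\sqrt{v_m})^2G_m. \tag{23}$$

*Proof.* Since $\varepsilon_{m+1}$ is uncorrelated with $u_m$,

$$\int\langle h_m(x),w(x)\rangle\,d\rho=E\Bigl\langle u_m,\int(\zeta(x)-u_m(x))w(x)\,d\rho\Bigr\rangle=E\langle u_m,\nu_w-B_wu_m\rangle.$$

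By the Cauchy–Schwarz inequality, the squared modulus of the left side is at most $\|w\|^2D_mG_m$. Finally, $D_m\le(1+\sqrt{v_m})^2$. ■

We now prove Theorem 1. Fix an unbiased $w$. From

$$\mu=\operatorname{tr}B_w=\int\langle w(x),\psi_x\rangle\, d\rho\le\|w\|\sqrt\mu$$

we get $\|w\|^2\ge\mu$. Put $L=e^2(\mu+1)\le15\mu$ and $\Delta_m=v_m-J[w]$. We claim that

$$G_m\ge\frac{\Delta_m^2}{300\|w\|^2}\qquad\text{whenever }m\ge\mu\text{ and }\Delta_m>0. \tag{24}$$

Write $v=v_m$. The variance does not increase in Stage 2, so $v\le L$ by Lemma 2.

First suppose that $v<32$. Then $(1+\sqrt v)^2<45$, and

$$|E\langle u_m,\nu_w-u_m\rangle|\ge v-\sqrt{vJ[w]}\ge\Delta_m/2.$$

Lemma 4 gives $G_m\ge\Delta_m^2/(180\|w\|^2)$.

Next suppose that $v\ge32$. Let $i=\min\{\mu,\lfloor2L/v\rfloor\}\ge1$, and let $\Pi=I-P_{\mu-i}$, a projection of rank $i$. If $i<\mu$, Lemmas 2 and 3 give

$$E\|P_{\mu-i}u_m\|^2\le L/(i+1)<v/2.$$

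If $i=\mu$, then $\Pi=I$. In both cases, $t=E\|\Pi u_m\|^2$ satisfies $t\ge v/2\ge16$.

Apply Lemma 4 to $w'(x)=\Pi\psi_x$. We have $B_{w'}=\Pi$, $\|w'\|^2=i\le2L/v$, and $\nu_{w'}=\Pi P_H\zeta$. Since $E\|P_H\zeta\|^2\le1$,

$$|E\langle u_m,\nu_{w'}-\Pi u_m\rangle|\ge t-\sqrt t\ge\tfrac34t\ge\tfrac38v.$$

Also $(1+\sqrt v)^2\le1.4\,v$. Hence

$$G_m\ge\frac{9v^2/64}{(2L/v)(1.4\,v)}\ge\frac{v^2}{20L}\ge\frac{v^2}{300\mu}.$$

As $v\ge\Delta_m$ and $\mu\le\|w\|^2$, this proves Eq.(24).

If $\Delta_m\le0$, Eq.(10) is trivial. Otherwise $\Delta_\mu,\dots,\Delta_m$ are all positive, and $\Delta_\mu\le L\le15\|w\|^2$. Eqs.(7), (24) and (19) yield

$$\frac1{\Delta_m}\ge\frac{20+m-\mu}{300\|w\|^2},$$

which is Eq.(10). ■

For Corollary 2, take any full-rank design with variance $v$ and estimator $\sum_jy_jb_j$, where $b_j\in H$. Let $U_j$ be the ball of radius $r$ around its $j$-th point $x_j$, and put $w_r=\sum_j b_j\mathbf 1_{U_j}/\rho(U_j)$.

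As $r\to0$, we have $B_{w_r}\to I$, and $\nu_{w_r}\to\sum_j\zeta(x_j)b_j$ in mean square. So $B_{w_r}^{-1}w_r$ is unbiased for small $r$, and

$$J[B_{w_r}^{-1}w_r]\to E\Bigl\|\sum_j\zeta(x_j)b_j\Bigr\|^2\le v.$$

Theorem 1 gives $\lim_m v_m\le v$. The reverse bound $v_m\ge\inf_Mv_M^{\rm opt}$ holds by definition. ■

### C Proof of Theorem 2

(a) Let $m\ge\mu$, $C=V_m^{-1}$, $v=\operatorname{tr}C$ and $S=1+v$. Then $v\le\mu$ by Eq.(22), and $G_m=\operatorname{tr}(C^2)/S$.

If $S\le3$, then $\operatorname{tr}(C^2)\ge v^2/\mu$ gives $G_m\ge v^2/(3\mu)$.

If $S>3$, let $i=\lfloor3(\mu+1)/S\rfloor$, so that $1\le i\le\mu$. With $\Pi=I-P_{\mu-i}$, Lemma 3 and Eq.(22) give

$$\operatorname{tr}(\Pi C)\ge S-\frac{\mu+1}{i+1}\ge\frac{2S}3.$$

Therefore

$$G_m\ge\frac{(\operatorname{tr}\Pi C)^2}{iS}\ge\frac{4S^2}{27(\mu+1)}\ge\frac{v^2}{7\mu},$$

where the last step uses $S/v\ge(\mu+1)/\mu$. In both cases Eq.(19) applies with $K=7\mu$, and gives $1/v_{\mu+k}\ge(7+k)/(7\mu)$.

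(b) Here $h_m(x)=-C\psi_x$ and $d_m(x)=1+\langle C\psi_x,\psi_x\rangle$. Averaging in Eq.(20) over $\xi$ instead of $\rho$ gives

$$v_m-v_{m+1}\ge\frac{\operatorname{tr}(C^2M)}{1+\operatorname{tr}(CM)}\ge\frac{v_m^2}{\operatorname{tr}(M^{-1})(1+\|M\|v_m)}.$$

The second step uses $(\operatorname{tr}C)^2\le\operatorname{tr}(C^2M)\operatorname{tr}(M^{-1})$. For $\xi=\rho$, the first step is just Eq.(7). By part (a) and Eq.(19),

$$\frac{\operatorname{tr}(M^{-1})}{v_{\mu+k}}\ge\sum_{l=0}^{k-1}\frac{l+7}{l+7+\beta}\ge\int_0^k\frac{t\,dt}{t+\beta}=k-\beta\log\Bigl(1+\frac k\beta\Bigr).$$

(c) Put $C_m=(\tau^{-2}I+V_m)^{-1}$. The Sherman–Morrison formula and averaging over $\rho$ give, for all $m\ge0$,

$$T_m-T_{m+1}\ge\operatorname{tr}(C_m^2)/(1+T_m).$$

For $j\le\mu$, let $P_j'$ project onto a $j$-dimensional subspace containing $\psi_{x_1},\dots,\psi_{x_j}$. On its orthogonal complement, $C_j=\tau^2I$. Hence

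$$a_j:=\operatorname{tr}(P_j'C_j)=T_j-(\mu-j)\tau^2.$$

For $r=\mu-j\ge1$,

$$T_j-T_{j+1}\ge\frac{r\tau^4}{1+a_j+r\tau^2}\ge\tau^2-\frac{1+a_j}r.$$

Thus $a_{j+1}\le a_j+(1+a_j)/(\mu-j)$ and $a_0=0$, so $a_j$ satisfies Eq.(22). In particular, $T_\mu=a_\mu\le\mu$. For $m\ge j$ we have $C_m\preceq C_j$, and so $\operatorname{tr}(P_j'C_m)\le a_j$. The proof of (a) now applies with $C_m$, $T_m$ and $P_j'$. ■

### D Proof of Theorem 3

We show by induction that $V_m-\ell_mI$ is positive definite and that $\Phi_{m+1}\le\Phi_m-\Phi_m^2/(30\mu)$. Initially $V_\mu$ is positive definite and $\Phi_\mu\le\mu$.

Assume that the steps leading to $m=\mu+k$ have these properties. Write $\Phi=\Phi_m$, $\ell=\ell_m$ and $R=(V_m-\ell I)^{-1}$. Eq.(19) gives $\Phi\le30\mu/(k+30)$. The earlier potentials are at least $\Phi$, so $\ell\le k/(15\Phi)$. Consequently $\ell\Phi^2\le2\mu$.

We first prove

$$\operatorname{tr}(R^2)\ge\frac{\Phi^2(1+\Phi)}{25\mu}. \tag{25}$$

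For $\Phi\le24$, this follows from $\operatorname{tr}(R^2)\ge\Phi^2/\mu$.

Suppose that $\Phi>24$, and let $\gamma_1\ge\dots\ge\gamma_\mu$ be the eigenvalues of $V_m^{-1}$. Ky Fan's principle, Lemma 3 and Eq.(22) give

$$\sum_{l>p}\gamma_l\le\operatorname{tr}(P_{\mu-p}V_m^{-1})\le\mu/p\qquad(1\le p\le\mu).$$

Let $i=\lceil2\mu/\Phi\rceil$. Since $\Phi\le\mu$, we have $i\le3\mu/\Phi$, and hence $2i<\mu$. Taking $p=i$ gives $\gamma_{2i}\le\mu/i^2\le\Phi^2/(4\mu)$, so $\ell\gamma_{2i}\le1/2$.

The eigenvalues of $R$ are $\gamma_l/(1-\ell\gamma_l)$. Taking $p=2i$ shows that those with $l>2i$ sum to at most $\mu/i\le\Phi/2$. The first $2i$ therefore sum to at least $\Phi/2$, and

$$\operatorname{tr}(R^2)\ge\frac{\Phi^2}{8i}\ge\frac{\Phi^3}{24\mu}.$$

For $\Phi>24$ this implies Eq.(25).

Now put $\eta=1/(15(1+\Phi))$. Since $\eta\|R\|<1/15$, the operator $R'=(V_m-\ell_{m+1}I)^{-1}$ is positive definite. It commutes with $R$ and satisfies $R\preceq R'\preceq\frac{15}{14}R$. Moreover,

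$$\operatorname{tr}R'-\Phi=\eta\operatorname{tr}(RR')\le\eta\operatorname{tr}(R'^2).$$

By the Sherman–Morrison formula and averaging over $\rho$, some next point gives

$$\Phi_{m+1}\le\operatorname{tr}R'-\frac{\operatorname{tr}(R'^2)}{1+\operatorname{tr}R'}. \tag{26}$$

Combining these bounds with Eq.(25),

$$\Phi_{m+1}\le\Phi-\frac{13}{15}\cdot\frac{\operatorname{tr}(R^2)}{1+\Phi}\le\Phi-\frac{\Phi^2}{30\mu}.$$

This completes the induction. The trace bound in Eq.(15) follows from $\operatorname{tr}(V_m^{-1})\le\Phi_m$.

For $k=0$, we have $\lambda_{\min}(V_\mu)\ge1/\mu$. For $k\ge1$,

$$\lambda_{\min}(V_m)\ge\ell_m\ge\sum_{l=0}^{k-1}\frac{l+30}{15(l+30+30\mu)}\ge\frac{k(k+59)}{900m}\ge\frac{(k+1)^2}{900m}.$$

Finally, let $g\in H$ and $r=f-g$. The bias of least squares is $A_m^\dagger(r(x_j))_{j\le m}-r$, whose norm is at most

$$\Bigl(1+\sqrt{m/\lambda_{\min}(V_m)}\Bigr)\sup_x|r(x)|.$$

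The variance is $\operatorname{tr}(V_m^{-1})$. Taking the infimum over $g$ gives Eq.(16). ■

### E Proof of Theorem 4

All the examples are real, with a finite domain and Gaussian noise. We first show that every learner then has risk at least $v_m^{\rm opt}$.

Give $f$ the prior $N(0,\tau^2I)$. Each point is chosen from earlier observations and independent randomization. The posterior is therefore the same as if the realized points had been fixed in advance. Its covariance has trace

$$p_\tau=\min_X\bigl\{\tau^2\|XA_m-I\|_F^2+E\|Xn^{(m)}\|^2\bigr\},$$

which depends only on the design. So the risk is at least the minimum of $p_\tau$ over the finitely many designs.

If a design does not have full rank, then $p_\tau\ge\tau^2$. If it does, then $X+(I-XA_m)A_m^\dagger$ is unbiased for every $X$. The triangle and Cauchy–Schwarz inequalities give

$$v_m\le p_\tau\bigl(1+\tau^{-2}E\|A_m^\dagger n^{(m)}\|^2\bigr).$$

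Letting $\tau\to\infty$ proves the assertion. It remains to bound $v_m$ for full-rank designs. Put $k=m-\mu$.

(a) Suppose first that $\mu<2(k+1)$. Take white noise and the *histogram model*, consisting of all functions on $\mu$ equally likely points. If point $x$ is sampled $m_x$ times, then

$$v_m=\frac1\mu\sum_x\frac1{m_x}\ge\frac\mu m\ge\frac{\mu}{3(k+1)}.$$

Otherwise put $q=2(k+1)\le\mu$. We adapt the simplex examples from column subset selection (Deshpande et al., 2006; Guruswami & Sinop, 2012). Write $\mu=r_1+\dots+r_q$ with each $r_b\ge\lfloor\mu/q\rfloor\ge\mu/(2q)$.

The domain has $q$ blocks. Block $b$ has $r_b+1$ equally likely points and total mass $1/q$. Let $H$ consist of the functions that sum to zero on every block. Let $s=0$, and let $\zeta$ be constant on each block, with independent $N(0,1)$ values $\zeta_b$. Then $P_H\zeta=0$.

A full-rank design contains at least $r_b$ distinct points of block $b$. So at least $q-k\ge q/2$ blocks have exactly one unsampled point. On such a block, unbiasedness forces a linear estimator to use that block's observations by interpolation. Observations from other blocks can only add independent noise.

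The interpolation error is $\zeta_b$ at each sampled point and $-r_b\zeta_b$ at the remaining one. The block thus contributes at least

$$\frac{r_b+r_b^2}{q(r_b+1)}=\frac{r_b}q$$

to $v_m$. Summing gives $v_m\ge\mu/(4q)$, which is Eq.(17).

(b) We use two published facts about matrices with independent $N(0,1)$ entries.

- (Szarek, 1991) There are absolute constants $c_1,c_2,c_3>0$ such that, for a $\mu\times\mu$ matrix and $1\le l\le\mu/2$, the $l$-th smallest singular value exceeds $c_1l/\sqrt\mu$ with probability at most $c_2e^{-c_3l^2}$.
- (Davidson & Szarek, 2001) For an $N\times\mu$ matrix with $N\ge\mu$, the smallest singular value is below $\sqrt N-\sqrt\mu-t$ with probability at most $e^{-t^2/2}$.

Draw $4\mu$ independent standard Gaussian vectors $g_x\in\mathbf R^\mu$, and put $a=2/\sqrt{c_3}$. With probability tending to one as $\mu\to\infty$, the following hold together.

1. $\Sigma=\frac1{4\mu}\sum_xg_xg_x^\top\succeq I/16$.
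2. $\|g_x\|^2\le2\mu$ for every $x$.
3. For every set $B$ of $\mu$ indices and every integer $l\in[a\sqrt\mu,\mu/2]$, the matrix $\sum_{x\in B}g_xg_x^\top$ has at least $l$ eigenvalues not exceeding $c_1^2l^2/\mu$.

Property 1 is the second fact with $t=\sqrt\mu/2$. Property 2 follows from the exponential tail of the chi-square distribution. By a union bound, Property 3 fails with probability at most $\mu16^\mu c_2e^{-4\mu}$.

For $\mu$ at least an absolute constant $\mu_0$, fix such vectors. Let $\rho$ be uniform and $H=\{x\mapsto\theta^\top g_x:\theta\in\mathbf R^\mu\}$. A full-rank design has

$$v_m=\operatorname{tr}(\Sigma W^{-1})\ge\operatorname{tr}(W^{-1})/16,\qquad W=\sum_{j\le m}g_{x_j}g_{x_j}^\top.$$

Let $l=2(k+\lceil a\sqrt\mu\rceil)$, and suppose that $l\le\mu/2$. The design contains $\mu$ distinct points, and its other $k$ points add a matrix of rank at most $k$. By Property 3 and interlacing, $W$ has at least $l-k\ge l/2$ eigenvalues not exceeding $c_1^2l^2/\mu$. Hence $\operatorname{tr}(W^{-1})\ge\mu/(2c_1^2l)$.

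If instead $l>\mu/2$, then $m\le3l$. Property 2 gives $\operatorname{tr}(W^{-1})\ge\mu^2/\operatorname{tr}W\ge\mu/(6l)$.

Since $l\le2(a+1)(k+\sqrt\mu)$, Eq.(18) follows in both cases. For $\mu<\mu_0$, the histogram model gives $v_m\ge\mu/m\ge\mu/(\sqrt{\mu_0}(k+\sqrt\mu))$. ■
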